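# Learning Kronecker and Strong Product Graphs from a Single Smooth Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiway data are often modeled as Gaussian signals whose precision matrix is the Laplacian of a product graph. In $M$ signals on $n$ nodes, a factor with $n_k$ vertices appears $m_k=Mn/n_k$ times. Existing error bounds for Kronecker products need a spectral gap and many signals, and they concern minimizers of a nonconvex objective. We give a polynomial-time algorithm for Kronecker and strong products of any fixed number of factors with bounded degrees and weights. It recovers every factor's edge set as soon as all $m_k\gtrsim\log n$, which permits $M=1$, and it needs no spectral gap. It estimates the Laplacian at the minimax Frobenius rate, with no logarithmic loss. From a constant number of signals onward, every factor is estimated at its own minimax rate. For arbitrary weighted factors and all three standard products, we then prove a likelihood-based error bound that assumes only connectivity. Lower bounds show that the sample size and the rates are optimal.

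## I. Introduction

Many datasets have several modes, such as space and time, and each mode carries its own graph. A product of these graphs describes the whole dataset with few parameters. Every factor is repeated many times inside the product, so one may hope to learn it from very few signals. The obstacle is that the repetitions of one factor are arranged according to the other factors, which are also unknown.

### A. Prior work

Lodhi and Bajwa [1] posed the problem of learning Kronecker, Cartesian and strong products from smooth signals. Their Theorems 1–3 state that block coordinate descent on a smoothness objective achieves
$$\|\widehat W_k-W_k\|_F=O\big(\sqrt{\log n_k/m_k}\big).\tag{1}$$
Other estimators were proposed in [2], [3].

The strongest guarantees we know are due to Shi and Mishne, for Cartesian products [4] and Kronecker products [5]. The latter work is the closest to ours. It considers two factors with $O(n_k)$ edges. It assumes that the weighted degrees and the nonzero Laplacian eigenvalues are bounded above and below, and that $M$ is sufficiently large. For a minimizer of a nonconvex penalized likelihood it gives
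$$\|\widehat L-L\|_F^2\lesssim (n_1+n_2)\log n/M,\tag{2}$$
with squared errors $O(n_k\log n/m_k)$ for the factor subproblems. It also gives an algorithm for strong products, but states its theorems for Kronecker products.

Without product structure, Pavez [6] proved that maximum likelihood has normalized symmetrized Stein loss $O(\sqrt{\log n/M})$ on every connected graph when $M\gtrsim\log n$.

### B. Our contributions

Theorem 1 treats Kronecker and strong products of factors with bounded degrees and weights. It gives exact edge recovery in polynomial time at the optimal sample size, including $M=1$. It also removes the spectral gap assumption and the logarithm from the bounds of [5].

Unlike [5], Theorem 1 bounds the number of neighbors and the smallest edge weight. Theorem 2 needs neither restriction. It yields (2) without a gap, even for $M=1$, and it also covers dense factors.

Theorem 3 gives the lower bounds. It shows that (1) cannot hold with a constant independent of $n_k$. The expression in (1) is instead the optimal rate for the largest *entry* of the error, and Theorem 1 attains it.

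Several tools are borrowed. Enumerating seeds comes from graph matching [7]. Our score is the integrated squared error criterion [8]. The coloring argument follows [9], [10], and nodewise regression follows [11]. Theorem 2 combines a midpoint likelihood comparison in the style of [12], sign-pattern counting [13], and spectral sparsification [14], [15]. Sparsification was used to post-process Laplacian estimates in [16]; here it is only a proof device.

### C. Notation and organization

We write $[p]=\{1,\dots,p\}$, and $\operatorname{avg}$ for an average. The spectral, Frobenius and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The pseudoinverse and pseudodeterminant are $L^\dagger$ and $\det_+L$. Positive constants $c,C$ may change from line to line.

Section II states the model, Section III contains the algorithm and the theorems, and Section IV concludes. The proofs are in the appendices.

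## II. Probabilistic Problem Formulation

There are $K\ge2$ factors. Factor $k$ has $n_k\ge2$ vertices and a symmetric nonnegative weight matrix $W_k$ with zero diagonal. The product has node set $V=\prod_k[n_k]$, of size $n$. Its weight matrix $W$ is
$$\textstyle\bigotimes_kW_k\ \text{(Kronecker)},\qquad \bigoplus_kW_k\ \text{(Cartesian)},\qquad \bigotimes_k(W_k+I)-I\ \text{(strong)},$$
where $\oplus$ is the Kronecker sum. We assume throughout that the product is connected. We observe independent signals $x_1,\dots,x_M\sim\mathcal N(0,L^\dagger)$, where $L=\operatorname{diag}(W\mathbf 1)-W$.

Put $m_k=Mn/n_k$, $n_*=\max_kn_k$ and $m_*=Mn/n_*$. Up to scaling and an additive constant, the negative log-likelihood is
$$F(L')=\operatorname{avg}_m x_m^TL'x_m-\log{\det}_+L'.$$

In the class $\mathcal G(\Delta,\kappa)$, every vertex of every factor has at most $\Delta$ neighbors, and all nonzero factor weights lie in $[1/\kappa,\kappa]$. For Kronecker products we fix the scales by $\mathbf 1^TW_k\mathbf 1=n_k$, the trace normalization of [1]. Long paths and cycles are allowed as factors, so the spectral gap may tend to zero.

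Let $\bar\Delta=(\Delta+1)^K$, let $\partial u$ be the set of neighbors of a node $u$, and let $V_{k,a}=\{u:u_k=a\}$. For fixed $k$ we write $u=(a,i)$, where $a=u_k$ and $i$ collects the other coordinates. For an $n\times n$ matrix $Y$, define $\mathcal R_k(Y)$ to have zero diagonal and off-diagonal entries
$$\mathcal R_k(Y)_{ab}=\begin{cases}\operatorname{avg}_i\sum_jY_{(a,i),(b,j)}&\text{(Kronecker)},\\ \operatorname{avg}_iY_{(a,i),(b,i)}&\text{(strong)}.\end{cases}$$
Then $\mathcal R_k(W)=W_k$ on $\mathcal G(\Delta,\kappa)$.

## III. Algorithm for Learning Product Graphs

### A. Kronecker and strong graphs

Put $A_k=W_k+\sigma I$, with $\sigma=0$ for Kronecker products and $\sigma=1$ for strong products. In both cases $L=\bigotimes_k\operatorname{diag}(A_k\mathbf 1)-\bigotimes_kA_k$.

A *row at* $a\in[n_k]$ is a vector $\theta\in\mathbb R^{n_k}$ with $\theta(a)=\sigma$ and between $1$ and $\Delta$ other nonzero entries, all in $[1/\kappa,\kappa]$. It is an *$\eta$-row* if these entries lie in $1/\kappa+\eta\mathbb Z$. Given a node $u$ and rows $\theta_k$ at $u_k$, put $w'_{uv}=\prod_k\theta_k(v_k)$ for $v\ne u$, and define
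$$d'=\sum_{v\ne u}w'_{uv},\qquad z_m=\sum_{v\ne u}w'_{uv}\big(x_m(u)-x_m(v)\big),$$
$$\psi_u=\operatorname{avg}_m\sqrt{d'}\,\Big(1-2\sqrt2\,e^{-z_m^2/(2d')}\Big).\tag{3}$$
This bounded score measures how well the rows predict the value at $u$ from the other nodes.

A *seed* consists of nonempty sets $U_k\subseteq[n_k]$ with a row at each of their vertices. It is *full* if $U_k=[n_k]$ for all $k$. Put $U_{k,a}=\{u\in V_{k,a}:u_j\in U_j\text{ for all }j\ne k\}$.

The *$\eta$-extension* of a seed is a full seed. To each $a\in[n_k]$ it assigns an $\eta$-row minimizing $\operatorname{avg}_{u\in U_{k,a}}\psi_u$, where the rows of the other factors are taken from the given seed.

The constants $h,\epsilon_0,\eta_0,\epsilon_1,\eta_1,C_1$ below depend only on $(K,\Delta,\kappa)$ and are fixed in Appendix A. Put $\ell=\lceil C_1\log n/M\rceil$.

**Algorithm 1**

1. *Lists.* For each $k$, let $X_b$ be the vector of all observed values on $V_{k,b}$. For each $a\in[n_k]$, start from $H=[n_k]\setminus\{a\}$. While $|H|\ge h$, take an $h$-subset $T\subseteq H$, put $\bar X_T=\operatorname{avg}_{b\in T}X_b$, and delete some $b\in T$ with $\langle X_a-\bar X_T,X_b-\bar X_T\rangle\le0$. Such a $b$ exists because these inner products sum to zero. Finally set $H_k(a)=H\cup\{a\}$.
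2. *Seeds.* Enumerate all seeds obtainable as follows. In each factor, give vertex 1 an $\eta_1$-row and run breadth-first search along the supports of the rows, breaking ties by index. A vertex first reached from $b$ receives an $\eta_1$-row supported in $H_k(b)$. Stop when $\min(\ell,n_k)$ vertices have rows.
3. *Candidates.* Compute the $\eta_1$-extension of each seed. Keep those whose supports are symmetric. For Kronecker products, also require the total weight of each factor to be within $\Delta\epsilon_1n_k$ of $n_k$.
4. *Edges.* Select a candidate minimizing $\operatorname{avg}_{u\in V}\psi_u$ and compute its $\eta_0$-extension. Its supports are the estimated edge sets.
5. *Weights.* Minimize $F$ to accuracy $1/M$ over the logarithms of the factor weights on these edges, each within $\kappa\epsilon_0$ of its Step 4 value. Output the resulting product $\widehat W$, its Laplacian $\widehat L$, and $\widehat W_k=\mathcal R_k(\widehat W)$.

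If no candidate is kept, or Step 4 does not give symmetric supports with a connected product, all estimates are set to zero.

When $M\ge M_1:=\bar\Delta+4$, there is also a closed-form estimate with a parameter $t\ge1$. Split the signals into batches of size $M_1$, discarding any remainder. In each batch, regress $x(u)$ on its estimated neighbors, with coefficients $\hat\beta_v$ constrained to sum to one. With RSS the residual sum of squares, put
$$\tilde w_{uv}=(M_1-|\partial u|-1)\,\hat\beta_v/\mathrm{RSS}.\tag{4}$$
Clip these numbers at $\pm\sqrt{m_k/t}$, average them over batches, and apply $\mathcal R_k$. Symmetrize, clip the entries to $[0,\kappa]$, and call the result $\widetilde W_k$.

**Theorem 1.** *There are $C_0,C,c$, depending only on $(K,\Delta,\kappa)$, with the following property. Consider a Kronecker or strong product in $\mathcal G(\Delta,\kappa)$ and any $M\ge1$ with $m_*\ge C_0\log n$. Algorithm 1 uses at most $CMn^C$ arithmetic operations, and:*

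*(i) It recovers the edge sets of all factors with probability at least $1-n^{-2}e^{-cM}$.*

*(ii) $\mathbb E\|\widehat L-L\|_F^2\le Cn_*/M$, and $\mathbb E\|\widehat W_k-W_k\|_F^2\le Cn_*/m_k$ for every $k$.*

*(iii) If $M\ge M_1$, then for every $k$ and $t\ge1$,*
$$\mathbb E\|\widetilde W_k-W_k\|_F^2\le \frac{Ct\,n_k}{m_k},\qquad \mathbb P\Big(\|\widetilde W_k-W_k\|_{\max}>C\sqrt{t/m_k}\Big)\le n_ke^{-t}+n^{-2}e^{-cM}.$$

The proof is in Appendix A.

*Remark 1.* For two large factors of equal size, one signal suffices. In (iii), the choice $t=1$ gives the optimal Frobenius rate for every factor, however unequal the sizes are. The choice $t=2\log n_k$ gives the rate (1) in the largest-entry norm.

### B. Error bound for arbitrary factors

We now allow arbitrary weights and any of the three products. We use the loss
$$\mathcal B(L,L')=\log{\det}_+\tfrac{L+L'}2-\tfrac12\log{\det}_+L-\tfrac12\log{\det}_+L'.$$
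It is twice the Bhattacharyya distance between the two signal distributions. Its square root is a metric [17, Theorem 3.1].

Fix $\delta\in(0,1/2]$ and put $\Lambda=\log(n/\delta)$. For a product $W'$ whose factors have $s'_k$ edges, define
$$\Phi(W')=\sum_k\min\Big\{s'_k\Lambda/M,\ n\sqrt{\Lambda/m_k}\Big\}.$$

**Theorem 2.** *There is an absolute constant $C_2$ with the following property. Let $W$ be any connected Kronecker, Cartesian or strong product, and let $M\ge1$ satisfy $m_*\ge\Lambda$. With probability at least $1-\delta$, every connected product $W'$ of the same type and dimensions satisfies*
$$\mathcal B(L,L')\le F(L')-F(L)+C_2\Phi(W').\tag{5}$$
*On this event:*

*(a) The unpenalized maximum likelihood estimate satisfies $\mathcal B(L,\widehat L)/n\le C_2\sum_k\sqrt{\Lambda/m_k}$.*

*(b) A minimizer of $F+C_2\Phi$ over any set of products containing $W$ satisfies $\mathcal B(L,\widehat L)\le C_2\Phi(W)$. If the products in the set have weighted degrees at most $d$, then also $\|\widehat L-L\|_F^2\le32C_2d^2\Phi(W)$.*

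The proof is in Appendix B.

*Remark 2.* For factors with $O(n_k)$ edges, part (b) gives (2) with no lower bound on weights, degrees or the spectral gap. Inequality (5) applies to the output of any algorithm, at the price of its optimization error.

*Remark 3.* The Frobenius bound passes to the factors. For Cartesian and strong products, the edges that change one coordinate give
$$\sum_k\frac n{n_k}\|\widehat W_k-W_k\|_F^2\le\|\widehat L-L\|_F^2.$$
For Kronecker products, projecting the $k$-th tensor slot orthogonally to $\widehat W_k$ gives
$$\min_{\lambda\in\mathbb R}\|\lambda\widehat W_k-W_k\|_F^2\prod_{j\ne k}\|W_j\|_F^2\le\|\widehat L-L\|_F^2.$$

### C. Computational complexity

When $M$ is bounded, a seed has logarithmic size, so an unrestricted search would visit $n^{O(\log n)}$ seeds. Step 1 leaves at most $h$ vertices in each list. Only the first row of each factor is then chosen freely, and each later row has $O(1)$ possibilities. Hence there are at most $n^\Delta C^\ell\le Cn^C$ seeds. Each extension costs $O(Mn^{\Delta+1})$ operations.

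Appendix A shows that, with high probability, Step 5 is a convex problem on a box over which $F$ varies by $O(n)$. We therefore run the ellipsoid method for $\operatorname{poly}(n)\log(2M)$ steps.

The estimator in Theorem 2(a) is a convex program for Cartesian products. We do not claim that the other estimators in Theorem 2 are efficiently computable.

### D. Lower bounds and sample complexity

**Theorem 3.** *Fix $K$, one of the three products, and an index $k$. Let all $n_j\ge3$, and let $n_k,\Delta,\kappa$ exceed suitable absolute constants. There are $c,C$ depending only on $K$ for which the following holds. For every estimator, even one that knows the other factors, each statement below holds with probability at least $1/2$ at some graph in the indicated class.*

*(a) In $\mathcal G(\Delta,\kappa)$: if $m_k\le c\log n_k$, the edge set of factor $k$ is not recovered.*

*(b) In $\mathcal G(\Delta,\kappa)$, each of*
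$$\|\widehat W_k-W_k\|_F^2\ge \frac{cn_k}{m_k},\qquad \|\widehat L-L\|_F^2\ge \frac{cn_k}M,\qquad\|\widehat W_k-W_k\|_{\max}^2\ge c\min\Big\{1,\frac{\log n_k}{m_k}\Big\}.$$

*(c) Let $1\le r\le n_k/60$ be an integer with $r^2\log(n_k/r)\le m_k$. Consider products with weighted degrees at most $C$, at most $Crn_k$ edges in factor $k$, and at most $Cn_j$ edges in each other factor $j$. In this class, each of $\|\widehat L-L\|_F^2$ and $\mathcal B(L,\widehat L)$ is at least $crn_k\log(n_k/r)/M$.*

The proof is in Appendix C. Since $\log n\le K\log n_*$, part (a) matches the sample size in Theorem 1. Part (b) matches the Laplacian bound in Theorem 1(ii) and both rates in Remark 1.

Now take $n_k=n_*$ and $\delta=1/n$. Part (c) with $r=1$ matches Theorem 2(b) for sparse factors. With $r=\lfloor\sqrt{m_*/\log n_*}\rfloor$, it matches Theorem 2(a) whenever $\Lambda\le m_*\le n_*^{2-\gamma}$, for fixed $\gamma>0$ and large $n_*$.

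## IV. Conclusion

Kronecker and strong products of bounded factors can be learned in polynomial time at the optimal sample size, without a spectral gap. For arbitrary factors, connectivity alone is enough for likelihood-based estimation.

Two limitations remain. The exponent in the running time depends on $(K,\Delta,\kappa)$, and we have not tested the algorithm numerically. Also, when $M<M_1$, our factor bound is shown to be optimal only for factors of size comparable to $n_*$.

## Appendix A: Proof of Theorem 1

Constants depend only on $(K,\Delta,\kappa)$ unless a subscript indicates otherwise.

### 1. Preliminaries

Every statistic depends only on differences of signal values. *Conditioning outside* $B\subseteq V$ means conditioning on the differences among the nodes of $V\setminus B$. If $B\ne V$, then after subtracting the value at a node outside $B$, the vector $x|_B$ is conditionally Gaussian with precision $L_{BB}$. In particular, $(Lx)_u\sim\mathcal N(0,L_{uu})$ is independent of the differences outside $\{u\}$.

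The vector $y$ with entries $y_e=\sqrt{W_e}\,(x(u)-x(v))$, for edges $e=uv$, has as covariance an orthogonal projection $\Pi$. Put $\omega_u^2=\operatorname{avg}_m\sum_{v\in\partial u}(x_m(u)-x_m(v))^2$. For every fixed $U\subseteq V$, a chi-square tail bound gives
$$\operatorname{avg}_{u\in U}\omega_u^2\le C\quad\text{with probability at least }1-e^{-M|U|}.\tag{6}$$

**Lemma 1.** *For $u\in U$, let $B_u\subseteq T_u\subseteq V$. Suppose that $|T_u|\le C$ and that each node lies in at most $C$ sets $T_u$. Let $f_u$ depend only on differences within $T_u$, and suppose $\mathbb E[e^{f_u}\mid\text{outside }B_u]\le e^b$. Then $\mathbb E\exp(\sum_uf_u/\chi)\le e^{b|U|/\chi}$ for a constant $\chi$.*

*Proof.* Color $U$ greedily with $\chi=O(1)$ colors so that the sets $T_u$ in each color class are disjoint. In a class $U'$, every $f_{u'}$ with $u'\ne u$ is determined by the differences outside $B_u$. Removing one factor at a time gives $\mathbb E\exp(\sum_{U'}f_u)\le e^{b|U'|}$. Hölder's inequality over the colors finishes the proof. ∎

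### 2. The lists

**Lemma 2.** *There are constants $h,q_0$ such that, if $n/n_k\ge q_0$, then with probability at least $1-Cn^{h+1}e^{-cm_k}$ we have $b\in H_k(a)$ whenever $(A_k^2)_{ab}>0$.*

*Proof.* Write $q=n/n_k$, $A=A_k$ and $B=\bigotimes_{j\ne k}A_j$. Put
$$D=\operatorname{diag}(A\mathbf 1),\quad E=\operatorname{diag}(B\mathbf 1),\quad N=D^{-1/2}AD^{-1/2},\quad Q=E^{-1/2}BE^{-1/2}.$$
Then $L=(D\otimes E)^{1/2}(I-N\otimes Q)(D\otimes E)^{1/2}$. Let $(\nu_i,\varphi_i)$ be the eigenpairs of $N$, with $\nu_1=1$. Since the product is connected, so is the graph of $B$, and $I-\nu_iQ$ is positive definite for $i\ge2$.

For $v\perp\mathbf 1$, put $X_v=\sum_av_aX_a$ and $\alpha_i(v)=\varphi_i^TD^{-1/2}v$. Then $\alpha_1(v)=0$, and $X_v$ consists of $M$ independent centered Gaussian vectors with covariance
$$\Sigma(v)=\sum_{i\ge2}\alpha_i(v)^2E^{-1/2}(I-\nu_iQ)^{-1}E^{-1/2}.$$
Define $\Sigma_0(v)$ by replacing the inverse with $\sum_{t<2s}(\nu_iQ)^t$. For $y\in[-1,1)$ we have $0\le\sum_{t<2s}y^t\le\min\{2s,(1-y)^{-1}\}$. Hence
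$$0\preceq\Sigma_0(v)\preceq\Sigma(v),\qquad\|\Sigma_0(v)\|\le Cs\|v\|^2.$$

Fix $a\ne b$ with $(A^2)_{ab}>0$, and an $h$-set $T$ containing $b$. Let $\mu$ be the uniform distribution on $T$, and put $v_+=(e_a+e_b)/2-\mu$ and $v_-=(e_a-e_b)/2$. Then
$$\langle X_a-\bar X_T,X_b-\bar X_T\rangle=\|X_{v_+}\|^2-\|X_{v_-}\|^2.\tag{7}$$

*Short walks.* The matrices $G_t=(D^{-1}A)^tD^{-1}$ are symmetric and entrywise nonnegative. Their row sums are at most $C$, and $(G_2)_{ab}\ge c$. Also $0\le\operatorname{tr}(E^{-1}Q^t)\le Cq$ and $\operatorname{tr}(E^{-1}Q^2)\ge cq$. Therefore
$$\operatorname{tr}\Sigma_0(v_+)-\operatorname{tr}\Sigma_0(v_-)=\sum_{t<2s}(e_a-\mu)^TG_t(e_b-\mu)\operatorname{tr}(E^{-1}Q^t)\ge q\Big(c_1-\frac{Cs}h\Big).\tag{8}$$

*Long walks.* The matrix $D-AD^{-1}A$ is a Laplacian in which $ab$ has weight at least $c$. It therefore dominates $cv_-v_-^T$. It follows that $\alpha_i(v_-)=0$ when $|\nu_i|=1$, and that $\sum_{|\nu_i|<1}\alpha_i(v_-)^2/(1-\nu_i^2)\le C$. Since $I-\nu_iQ\succeq\frac12(1-\nu_i^2)I$, we obtain
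$$\|\Sigma(v_-)\|\le C,\qquad\operatorname{tr}\Sigma(v_-)-\operatorname{tr}\Sigma_0(v_-)\le C\operatorname{tr}Q^{2s}.\tag{9}$$

To bound the last trace, fix $i$ and put $f=E^{-1/2}Q^se_i\ge0$. Then $\mathbf 1^TEf=\sqrt{E_{ii}}\le C$, and
$$f^T(E-BE^{-1}B)f=e_i^TQ^{2s}(I-Q^2)e_i\le1/s.$$
So $f$ changes by at most $C/\sqrt s$ along each edge of the two-step graph $BE^{-1}B$.

A component of the two-step graph, together with its $B$-neighbors, covers all $q$ vertices. It thus has at least $q/(\bar\Delta+1)$ vertices. If $\rho$ is an integer with $q\ge(\bar\Delta+1)\rho$, there are $\rho$ vertices within $\rho$ steps of a maximizer of $f$ in that graph. Summing $f$ over them gives $\max f\le C/\rho+C\rho/\sqrt s$. With $s=\rho^4$ we get $(Q^{2s})_{ii}=f^TEf\le C/\rho$, and so $\operatorname{tr}Q^{2s}\le Cq/\rho$.

*Concentration.* Choose $\rho$ large, then $h$ large, and put $q_0=(\bar\Delta+1)\rho$. By (8) and (9),
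$$\operatorname{tr}\Sigma_0(v_+)-\operatorname{tr}\Sigma(v_-)\ge c_1q/2.$$
Both squared norms in (7) are weighted chi-square sums. By eigenvalue monotonicity, the first stochastically dominates the sum with covariance $\Sigma_0(v_+)$. Both $\Sigma_0(v_+)$ and $\Sigma(v_-)$ have bounded norm. Bernstein's inequality shows that (7) is positive except with probability $2e^{-cMq}$. A union bound over $a,T,b$ shows that no such $b$ is ever deleted. ∎

### 3. The score and the extension

Let $\psi_u^*$ be the score of the true rows, and put $\rho_u=\max_{v\ne u}|w'_{uv}-W_{uv}|$.

**Lemma 3.** *Fix rows for each $u\in U$, such that for every $v$ at most $\bar\Delta$ nodes $u\in U$ have $w'_{uv}\ne0$. There is a constant $g>0$ such that, for every $\xi>0$, with probability at least $1-e^{-c\xi^2M|U|}$,*
$$\operatorname{avg}_U(\psi_u-\psi_u^*)\ge g\operatorname{avg}_U\rho_u^2-\xi.$$

*Proof.* Let $T_u$ consist of $u$ and its true and proposed neighbors. Choose $v\in T_u\setminus\{u\}$ attaining $\rho_u$. Consider one signal and condition outside $B_u=\{u,v\}$. With $d=L_{uu}$,
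$$z=\frac{d'}d(Lx)_u+\gamma x(v)+\text{const},\qquad\gamma=\frac{d'}dW_{uv}-w'_{uv}.$$
The two random terms are independent, so $\operatorname{Var}z\ge d'^2/d+\gamma^2/L_{vv}$.

For Gaussian $z$ we have $\mathbb Ee^{-z^2/(2d')}\le(1+\operatorname{Var}z/d')^{-1/2}$, with equality when $z$ is centered. The true score thus has conditional mean $-\sqrt d$. The difference of the two scores has conditional mean at least
$$\sqrt{d'}+\sqrt d-2\sqrt{\frac{2dd'}{d+d'}}+c\gamma^2\ \ge\ (d'^{1/4}-d^{1/4})^2+c\gamma^2\ \ge\ g\rho_u^2.$$
Here we used $d,d'\in[c,C]$ and $|\gamma|\le C$. The scores are bounded, so Hoeffding's lemma bounds their conditional moment generating functions. Apply Lemma 1 to each signal, multiply over the signals, and use Chernoff's bound. ∎

Define the *error* of a seed as $\max_k\operatorname{avg}_{a\in U_k}\|\theta_{k,a}-A_k(a,\cdot)\|_{\max}$, where $\theta_{k,a}$ is its row at $a$.

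**Lemma 4.** *For every $\epsilon\in(0,1)$ there is $\eta=\eta(\epsilon)>0$ with the following property. Fix sets $U_k$ and put $m_U=\min_kM|U_{k,1}|$. With probability at least $1-C_\epsilon n^{\Delta+1}e^{-c_\epsilon m_U}$, every seed on these sets with error at most $\eta$ has an $\eta$-extension whose entries are all within $\epsilon$ of the truth.*

*Proof.* Assume (6) for all the sets $U_{k,a}$. The summand in (3) is Lipschitz in $(d',z)$. Since $ye^{-y}$ is bounded on $[0,\infty)$, it also changes by at most $C|\lambda-1|$ when $z$ is multiplied by $\lambda\in[1/2,2]$. In particular, if the rows at $u$ have the true supports and are entrywise within $\xi$ of the truth, then
$$|\psi_u-\psi_u^*|\le C\xi(1+\omega_u).\tag{10}$$

Fix $k$, $a$ and any row $\theta$ at $a$. We claim that replacing the seed rows of the other factors by the true rows changes $\operatorname{avg}_{U_{k,a}}\psi_u$ by at most $C\sqrt\eta$.

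By Markov's inequality, those seed rows are within $\sqrt\eta$ of the truth for all but a fraction $K\sqrt\eta$ of the nodes $u=(a,i)$ in $U_{k,a}$. The exceptional nodes contribute $O(\sqrt\eta)$, because the score is bounded. At any other node the supports agree, provided $\sqrt\eta<1/\kappa$.

At such a node, let $\beta$ and $\beta'$ be the Kronecker products of the true rows and of the seed rows. Let $z,z'$ be the corresponding values in (3), and put $\lambda=\sum_j\beta'_j/\sum_j\beta_j=1+O(\sqrt\eta)$. For each $b\in[n_k]$, fix a true neighbor $b^+$. Since $\sum_j(\beta'_j-\lambda\beta_j)=0$,
$$z'-\lambda z=\sum_b\theta(b)\sum_j(\beta'_j-\lambda\beta_j)\big(x(b^+,i)-x(b,j)\big).$$
Every difference with a nonzero coefficient is along a true edge. So $\psi_u$ changes by at most $C\sqrt\eta\,\big(1+\sum_{b:\theta(b)\ne0}\omega_{(b^+,i)}\big)$. Averaging and using (6) proves the claim, simultaneously for all seeds of error at most $\eta$.

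Now use the true rows in the other factors. By (10), the true row at $a$, rounded down to the grid, has average score at most $\operatorname{avg}\psi_u^*+C\eta$. A row at distance more than $\epsilon$ from the truth has $\rho_u\ge c\epsilon$ for all $u\in U_{k,a}$. Apply Lemma 3 with $\xi=\sqrt\eta$ to the at most $C_\eta n^{\Delta+1}$ choices of $k$, $a$ and such an $\eta$-row. Each has average score at least $\operatorname{avg}\psi_u^*+c\epsilon^2-\sqrt\eta$. If $\eta$ is a small enough multiple of $\epsilon^4$, the claim shows that the extension selects none of them. ∎

### 4. Proof of (i)

The constant $\epsilon_0<1/\kappa$ is fixed in the next subsection. Put $\eta_0=\eta(\epsilon_0)$, let $\epsilon_1$ be a small multiple of $\eta_0^2$, and put $\eta_1=\eta(\epsilon_1)$. Then take $C_1$ large, and finally take $C_0\ge q_0C_1$ large.

*A good seed is enumerated.* If some $n/n_k<q_0$, then $M\ge C_1\log n$. In that case $\ell=1$ and the lists are not used. Otherwise Lemma 2 applies to every factor, and the true row at a neighbor of $b$ is supported in $H_k(b)$. In both cases, Step 2 produces the seed of rounded true rows on the true breadth-first sets $U_k$.

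These sets are deterministic, and $|U_{k,a}|\ge\min(\ell,n/n_k)$. Hence $m_U\ge\max(M,C_1\log n)$. By Lemma 4, the extension of this seed is entrywise within $\epsilon_1$ of the truth. It has the true supports and is kept in Step 3. By (6) and (10), its average score over $V$ is at most $\operatorname{avg}_V\psi_u^*+C\epsilon_1$.

*The selected candidate is accurate on average.* There are at most $\exp(C_{\epsilon_1}n_*\log n)$ full seeds of $\eta_1$-rows, while $Mn\ge C_0n_*\log n$. So Lemma 3, with $U=V$ and $\xi=\epsilon_1$, holds simultaneously for all those with symmetric supports. The selected candidate therefore has $\operatorname{avg}_V\rho_u^2\le C\epsilon_1$.

Apply $\mathcal R_k$ to its matrix $(w'_{uv})$. For strong products this returns the off-diagonal entries of its $k$-th factor. For Kronecker products it returns them up to a factor $1+O(\epsilon_1)$, by the test in Step 3. The row at $a$ thus has error at most $C\epsilon_1+C\operatorname{avg}_{V_{k,a}}\rho_u$. So the candidate has error at most $C\sqrt{\epsilon_1}\le\eta_0$.

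*The last extension corrects every row.* Apply Lemma 4 with $U_k=[n_k]$. Its conclusion is uniform over seeds, so it covers the selected candidate. All entries produced in Step 4 are within $\epsilon_0<1/\kappa$ of the truth, which gives the true supports.

Each failure probability above is at most $n^{-4}e^{-cM}$ once $C_1$ and $C_0$ are large. This proves (i).

### 5. Proof of (ii)

Let $\vartheta$ collect the logarithms of the factor weights on the true edges, with true value $\vartheta^*$. For a product edge $e=uv$, put $(J\phi)_e=\sum_k\phi_k(u_k,v_k)$, where $\phi_k(a,a)=0$. The product weights are $w_e=\exp((J\vartheta)_e)$.

On the event in (i), the box of Step 5 contains $\vartheta^*$ and lies in $\Theta=\{\|\vartheta-\vartheta^*\|_{\max}\le2\kappa\epsilon_0\}$. On $\Theta$ we have $w_e/W_e=1+O(\epsilon_0)$, so by (6) the function $F$ varies by $O(n)$. We show that, with high probability,
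$$\nabla^2F(\vartheta)[\phi,\phi]\ge c\|J\phi\|^2\quad\text{for all }\vartheta\in\Theta\text{ and all }\phi.\tag{11}$$

Let $\widehat R_e=\operatorname{avg}_m(x_m(u)-x_m(v))^2$, and let $R_e(\vartheta)$ be the effective resistance of $e$. Write $\dot L$ for the derivative of $L(\vartheta)$ along $\phi$. The left side of (11) equals
$$\sum_ew_e\big(\widehat R_e-R_e(\vartheta)\big)(J\phi)_e^2+\big\|L(\vartheta)^{\dagger/2}\dot L\,L(\vartheta)^{\dagger/2}\big\|_F^2.$$
The last term is at least $\|\dot L\|_F^2/\|L(\vartheta)\|^2\ge c_2\|J\phi\|^2$, where $c_2$ does not depend on $\epsilon_0$.

Let $\tilde\zeta_e$ be $\operatorname{avg}_m\min(y_{m,e}^2,1/\epsilon_0)$ minus its mean. The truncation lowers the mean $W_eR_e(\vartheta^*)\le1$ by at most $3\epsilon_0$. Also $R_e(\vartheta)/R_e(\vartheta^*)=1+O(\epsilon_0)$ on $\Theta$. Hence
$$w_e\big(\widehat R_e-R_e(\vartheta)\big)\ge(1-C\epsilon_0)\tilde\zeta_e-C'\epsilon_0.$$
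It suffices to prove $|\sum_e\tilde\zeta_e(J\phi)_e^2|\le C\epsilon_0\|J\phi\|^2$ for all $\phi$, and then to take $\epsilon_0$ small.

We may assume that
$$\sum_k(n/n_k)\|\phi_k\|^2\le C\|J\phi\|^2.\tag{12}$$
For strong products, this follows from the edges that change one coordinate. For Kronecker products, move the means of $\phi_2,\dots,\phi_K$ into $\phi_1$. This leaves $J\phi$ unchanged and makes its $K$ summands orthogonal, which gives (12).

Since $\Pi\preceq I$, Gaussian concentration for Lipschitz functions gives, for every fixed vector $b$,
$$\mathbb P(|\langle b,\tilde\zeta\rangle|>s)\le2\exp\big(-\epsilon_0Ms^2/(8\|b\|^2)\big).$$
Expand $(J\phi)_e^2$ into the terms $\phi_j\phi_k$.

- *Terms with $j=k$.* At most $Cn/n_k$ product edges lie over a given edge of factor $k$. The sum of $\tilde\zeta_e$ over them is at most $\epsilon_0n/n_k$ in absolute value, except with probability $2e^{-c\epsilon_0^3m_k}$. Take a union bound over the factor edges.
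- *Terms with $j\ne k$.* For fixed unit vectors $\phi_j,\phi_k$, the coefficient vector has squared norm at most $Cn/(n_jn_k)$. So $|\sum_e\tilde\zeta_e\phi_j\phi_k|\le\epsilon_0n/\sqrt{n_jn_k}$, except with probability $2e^{-c\epsilon_0^3Mn}$. A union bound over $1/4$-nets of size $e^{Cn_*}$ extends this to all unit vectors, at the cost of a factor 2.

The total is at most $2\epsilon_0\big(\sum_k\sqrt{n/n_k}\,\|\phi_k\|\big)^2\le C\epsilon_0\|J\phi\|^2$. For large $C_0$, this proves (11) with failure probability at most $n^{-4}e^{-cM}$.

The derivative of $F$ at $\vartheta^*$ along $\phi$ is $\langle\zeta,J\phi\rangle$, where $\zeta_e=\operatorname{avg}_my_{m,e}^2-\Pi_{ee}$. The vector $\zeta$ is centered, with covariance $2(\Pi\circ\Pi)/M\preceq2I/M$, where $\circ$ is the entrywise product. Let $P$ project onto the range of $J$, which has dimension at most $Cn_*$.

Since $F(\hat\vartheta)\le F(\vartheta^*)+1/M$, inequality (11) yields
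$$\|\widehat L-L\|_F^2\le C\|J(\hat\vartheta-\vartheta^*)\|^2\le C\big(\|P\zeta\|^2+1/M\big).$$
The right side has mean at most $Cn_*/M$. On the failure event the left side is at most $Cn$, which contributes at most $C/M$ to the expectation. Finally, Cauchy–Schwarz gives $\|\mathcal R_k(\widehat W-W)\|_F^2\le C(n_k/n)\|\widehat W-W\|_F^2$. This proves (ii).

### 6. Proof of (iii)

It suffices to analyze (4) computed with the true neighborhoods. This version agrees with the actual one on the event in (i). The complement contributes at most $Cn_kn^{-2}e^{-cM}\le Cn_k/m_k$ to the expected squared error.

Fix a batch, view $x(v)$ as a vector in $\mathbb R^{M_1}$, and put $f=M_1-|\partial u|+1\ge5$. Conditioned outside $\{u\}$, we have a Gaussian linear model with coefficients $W_{uv}/L_{uu}$ and noise variance $1/L_{uu}$. So $\hat\beta$ is unbiased and independent of $L_{uu}\mathrm{RSS}\sim\chi_f^2$. It follows that $\tilde w_{uv}=(f-2)\hat\beta_v/\mathrm{RSS}$ has conditional mean $W_{uv}$.

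If $|\partial u|=1$, then $\hat\beta_v=1$. Otherwise its conditional variance is $1/(L_{uu}r_v^2)$, where $r_v$ is the distance from $x(v)$ to the affine hull of the other neighbors. Conditioned outside $\{v\}$, the variable $L_{vv}r_v^2$ is noncentral $\chi^2_{f+1}$, so $r_v^{-2}$ has conditional mean at most $L_{vv}/(f-1)$. Also $\mathbb E(\chi_f^2)^{-2}\le1$. By the tower property, conditioned outside $B_u=\{u\}\cup\partial u$, the variable $\tilde w_{uv}$ has mean $W_{uv}$ and second moment at most $C$.

Fix an edge $(a,b)$ of factor $k$ and put $\tau=\sqrt{m_k/t}$. For $u\in V_{k,a}$, let $Y_u$ be the sum of the clipped values $\tilde w_{uv}$ that enter $\mathcal R_k(\cdot)_{ab}$. Let $\bar Y_u$ be the same sum of true weights. Then $|Y_u|\le\bar\Delta\tau$. Conditioned outside $B_u$, its second moment is at most $C$ and its bias is at most $C/\tau$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
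$$\mathbb E\big[\exp\big(\pm(Y_u-\bar Y_u)/(\bar\Delta\tau)\big)\,\big|\,\text{outside }B_u\big]\le e^{C/\tau^2}.$$

Before the final symmetrization and clipping, the error $Z$ in entry $(a,b)$ is an average of between $cm_k$ and $m_k$ such differences. Lemma 1 and independence of the batches give $\mathbb E\exp(\pm c\sqrt{m_kt}\,Z)\le e^{Ct}$. Hence
$$\mathbb P\big(|Z|>C(t+z)/\sqrt{m_kt}\big)\le2e^{-z}\qquad(z\ge0).$$
Integration gives $\mathbb EZ^2\le Ct/m_k$. There are at most $\Delta n_k$ ordered edges. Summing over them gives the Frobenius bound, and taking $z=t+\log(2\Delta)$ gives the entrywise bound. Symmetrization and the final clipping increase neither error. ∎

## Appendix B: Proof of Theorem 2

Constants here are absolute. We use two known results.

- **Sign patterns** [13]. If $H\ge S$, then $H$ real polynomials of degree at most $K$ in $S$ variables realize at most $(CKH/S)^S$ sign vectors in $\{-,0,+\}^H$.
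- **Sparsification** [15, Theorem 3]. For positive semidefinite $p\times p$ matrices $B_e$ and $\epsilon\in(0,1)$, there are $y_e\ge0$, at most $Cp/\epsilon^2$ of them nonzero, with $\sum B_e\preceq\sum y_eB_e\preceq(1+\epsilon)\sum B_e$.

### 1. A likelihood ratio

Work in an orthonormal basis of $\mathbf 1^\perp$. Put $A=L^{\dagger/2}L'L^{\dagger/2}$ and $T=(I+A)^{-1}(I-A)$. Then
$$\mathcal B(L,L')=-\tfrac12\log\det(I-T^2)\ge\tfrac12\|T\|_F^2.\tag{13}$$
The matrix $(L+L')^{\dagger/2}(L-L')(L+L')^{\dagger/2}$ has the same eigenvalues as $T$. If both graphs have weighted degrees at most $d$, then $\|L+L'\|\le4d$, and so
$$\|L-L'\|_F^2\le32d^2\,\mathcal B(L,L').\tag{14}$$
Parts (a) and (b) follow directly from (5) and (14). It remains to prove (5).

Let $\widehat\Sigma$ be the sample second-moment matrix of the standard Gaussian vectors $L^{1/2}x_m$. Define
$$Z(A)=\log\det\tfrac{I+A}2-\tfrac12\operatorname{tr}\big(\widehat\Sigma(A-I)\big).$$
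A Gaussian integral gives $\mathbb Ee^{MZ(A)/2}=1$ for fixed $A$. The quantity to be bounded in (5) is
$$G(L'):=\mathcal B(L,L')-F(L')+F(L)=2Z(A)-\mathcal B(L,L').$$

### 2. A bound in terms of the number of edges

We show that, with probability at least $1-\delta$,
$$G(L')\le CS\Lambda/M\quad\text{for all }W',\qquad\text{where }S=\textstyle\sum_ks'_k.\tag{15}$$

Put $N=n/\delta\ge8$. Since $\mathbb E\|\widehat\Sigma-I\|_F^2\le n^2/M$, we have $\|\widehat\Sigma-I\|_F\le2N/\sqrt M$ with probability at least $1-\delta/3$. In that case $\operatorname{tr}\widehat\Sigma\le3N^2$.

Next, $\mathbb P(\chi_M^2/M\le\xi)\le\sqrt{e\xi}$. So with probability at least $1-\delta/3$, for all pairs $u\ne v$, the average of $(x_m(u)-x_m(v))^2$ is at least $N^{-8}$ times its mean. Since $L'$ is a Laplacian, this implies $\operatorname{tr}(\widehat\Sigma A)\ge N^{-8}\operatorname{tr}A$.

Assume both events. If $t=\operatorname{tr}A>N^{20}$, then
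$$Z(A)\le N\sqrt t-N^{-8}t/2+2N^2\le0,$$
and (15) holds. So we may assume $\operatorname{tr}A\le N^{20}$.

Fix factor edge sets with $S$ edges in total; there are at most $n^{2S}$ choices. Fix an integer $j\ge0$, and put $b_j=(j+1)/M$ and $\eta_j=\sqrt{b_j}/(16N)$. Consider the matrices $A$ arising from these edge sets with $\operatorname{tr}A\le N^{20}$ and $\mathcal B\le b_j$. By (13), they satisfy $\|A-I\|_F\le(1+N^{20})\sqrt{2b_j}$.

Compare each entry of $A-I$ with a grid of spacing $\eta_j/n$ covering this range. The grid has at most $N^C$ points, whatever $j$ and $M$ are. Each entry is a polynomial of degree at most $K\le N$ in the $S$ factor weights. Choosing one matrix for each realized sign pattern gives a deterministic Frobenius $\eta_j$-net of size at most $N^{CS}$.

Apply Markov's inequality to $e^{MZ/2}$, and take a union bound over $S$, the edge sets, $j$ and the net. With probability at least $1-\delta/3$, every net point $A^\circ$ satisfies
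$$Z(A^\circ)\le\frac2M\Big(CS\Lambda+\frac j8\Big).$$

Given $A$, take $j=\lfloor M\mathcal B(L,L')\rfloor$. We have $\nabla Z(A)=\frac12T-\frac12(\widehat\Sigma-I)$, whose Frobenius norm is at most $(N+1)\sqrt{b_j}$. The Hessian of $Z$ has norm at most 1 on the positive semidefinite cone. So the nearest net point satisfies
$$Z(A)\le Z(A^\circ)+(N+1)\sqrt{b_j}\,\eta_j+\eta_j^2/2\le Z(A^\circ)+b_j/8.$$
Hence $Z(A)\le CS\Lambda/M+\frac38\mathcal B(L,L')$, which proves (15).

### 3. Dense factors

We claim that for $\epsilon\in(0,1/2]$, factor $k$ of $W'$ can be replaced by one with at most $Cn_k/\epsilon^2$ edges, while $G$ decreases by at most $\frac32n\epsilon^2$.

The part of $W'$ that involves $W'_k$ is $W'_k\otimes B$. Depending on the product, $B$ is $\bigotimes_{j\ne k}W'_j$, $I$, or $\bigotimes_{j\ne k}(W'_j+I)$. With $D=\operatorname{diag}(W'_k\mathbf 1)$ and $E=\operatorname{diag}(B\mathbf 1)$,
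$$L'=L_0+\tfrac12(D-W'_k)\otimes(E+B)+\tfrac12(D+W'_k)\otimes(E-B).\tag{16}$$
Here $L_0$ and $E\pm B$ are positive semidefinite and do not depend on $W'_k$.

Multiply the weight $w_e$ of each edge $e=ab$ of this factor by $y_e$. Let $\gamma_e$ be the derivative of $G$ in $y_e$ at $y=\mathbf 1$. Apply the sparsification theorem to the block-diagonal matrices
$$B_e=\operatorname{diag}\big(w_e(e_a-e_b)(e_a-e_b)^T,\ w_e(e_a+e_b)(e_a+e_b)^T,\ |\gamma_e|\big).$$
Do this separately for the edges with $\gamma_e\ge0$ and for those with $\gamma_e<0$, and divide the multipliers of the second group by $1+\epsilon$.

The last block gives $\sum_e(y_e-1)\gamma_e\ge0$. The first two blocks and (16) show that the new Laplacian $L''$ satisfies $(1-\epsilon)L'\preceq L''\preceq(1+\epsilon)L'$. In particular, the new product is connected.

Up to an affine function, $G(L')$ equals $\log\det_+(L+L')+\frac12\log\det_+L'$. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ therefore gives
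$$G(L'')\ge G(L')+\sum_e(y_e-1)\gamma_e-\tfrac32n\epsilon^2.$$
This proves the claim.

Apply the claim, with $\epsilon^2=\frac14\sqrt{\Lambda/m_k}$, to each factor for which the second term in the definition of $\Phi$ is the smaller. Then apply (15) to the resulting product. Each modified factor contributes at most
$$\tfrac32n\epsilon^2+\frac{Cn_k\Lambda}{\epsilon^2M}\le Cn\sqrt{\Lambda/m_k},$$
and each other factor contributes at most $Cs'_k\Lambda/M$. This proves (5). ∎

## Appendix C: Proof of Theorem 3

Constants here depend only on $K$. For every $p\ge3$ there is a graph on $p$ vertices whose degrees are at most an absolute constant and whose Laplacian gap is at least an absolute constant; see [18], and use a complete graph for small $p$. Add the square of a path, so that each vertex lies in a triangle. For $p=n_j$, scale this graph to average weighted degree one and call it $W_j^0$.

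The triangles give $\operatorname{diag}(W_j^0\mathbf 1)+W_j^0\succeq cI$. So, with or without unit loops, all eigenvalues of the normalized adjacency matrix except the top one lie in $[-1+c,1-c]$. It follows that each of the three product Laplacians $L^0$ has gap at least $c$.

We vary only factor $k$, keeping $W_k\ge W_k^0/2$ entrywise. Then $L\succeq L^0/2$. Consider two such choices with difference $Y=W_k-W'_k$. The Kullback–Leibler divergence between the two samples is at most its symmetrized version, so
$$\mathrm{KL}\le\tfrac M2\operatorname{tr}\big[(L-L')L^\dagger(L-L')L'^\dagger\big]\le Cm_k\big(\|Y\|_F^2+\|Y\mathbf 1\|^2\big).\tag{17}$$
The off-diagonal entries of $L-L'$ also give
$$\|L-L'\|_F^2\ge c(n/n_k)\|Y\|_F^2.\tag{18}$$

We use Fano's inequality in the following form. Among $J\ge16$ hypotheses with pairwise divergences at most $\frac14\log J$, every test errs with probability at least $1/2$ on some hypothesis. An estimator then errs by at least half the minimum separation, in any metric, with the same probability.

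**(a)** Add an edge of weight one at one of $n_k$ different non-edges of $W_k^0$, and rescale by $n_k/(n_k+2)$. The edge sets are distinct, and (17) is at most $Cm_k$. Fano's inequality applies when $m_k\le c\log n_k$.

**(b)** Choose $\lfloor n_k/2\rfloor$ disjoint pairs of edges of $W_k^0$. To *perturb* a pair is to move weight $\epsilon$ from its first edge to its second. For small $\epsilon$ this preserves the normalization and membership in $\mathcal G(\Delta,\kappa)$. Bounded degree gives $\|Y\mathbf 1\|^2\le C\|Y\|_F^2$.

For the entrywise bound, perturb a single pair, with $\epsilon^2=c\min\{1,\log n_k/m_k\}$. This gives $\lfloor n_k/2\rfloor$ hypotheses at distance $\epsilon$, with divergences at most $Cm_k\epsilon^2$.

For the Frobenius bounds, take $\epsilon^2=c/m_k$ and perturb the subsets of pairs given by a Varshamov–Gilbert code. This gives $e^{c'n_k}$ hypotheses with $\|Y\|_F^2\asymp n_k\epsilon^2$. Apply (17), (18) and Fano's inequality.

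**(c)** Put $g=\lfloor n_k/(2r)\rfloor\ge30$. Choose $r$ left groups and $r$ right groups of $g$ vertices each, all disjoint. Join each left group to each right group by a perfect matching. Every resulting graph has $r^2g$ edges and the same degree sequence.

A uniformly random matching shares $\xi$ edges with a fixed one, where $\mathbb E\binom\xi j\le1/j!$. Hence $\mathbb E(g/2)^\xi\le e^{g/2}$. Two independent graphs of this kind therefore share at least half their edges with probability at most
$$(2e/g)^{r^2g/2}\le g^{-r^2g/4}.$$
Greedy selection gives $J$ graphs, no two of which share half their edges, with $\log J\ge crn_k\log(n_k/r)$.

Add each of them to $W_k^0$ with edge weight $\epsilon$, where $\epsilon^2=c'\log(n_k/r)/m_k$. The hypothesis on $r$ gives $r\epsilon\le1$, so the weighted degrees remain bounded. Here $Y\mathbf 1=0$ and $\|Y\|_F^2\asymp rn_k\epsilon^2$. For small $c'$, the bound (17) is at most $\frac14\log J$. By (18) and (14), both $\|L-L'\|_F^2$ and $\mathcal B(L,L')$ are at least $crn_k\log(n_k/r)/M$. Fano's inequality, applied with the metrics $\|\cdot\|_F$ and $\sqrt{\mathcal B}$, completes the proof. ∎
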